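\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\HH}{\mathbb{H}}

\title{Replication and $q$-values for equivalence: a sharp threshold
  for symmetric P\'olya frequency errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Tuke, Glonek and Solomon showed that, for normal errors and any
  prior, reducing the variance cannot raise the $q$-value for
  equivalence. Further replicates therefore never weaken the evidence.
  We examine how far this survives without normality, when the errors
  are independent, identically distributed and symmetric, the
  estimator is the sample mean, and the significance region is a
  symmetric interval within the equivalence margin. We show that
  passing from $n$ to $m>n$ replicates cannot raise the $q$-value, for
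  all priors, margins and symmetric P\'olya frequency errors, if and
  only if $1/n+1/m\leq 2/3$. These errors include the normal, logistic
  and Laplace distributions. The proof rests on a sharp inequality for
  the score of a sample mean, which strengthens Proschan's peakedness
  ordering of such means to a likelihood ratio ordering from three
  replicates onwards. For all symmetric log-concave errors, the
  guarantee holds when $n\geq3$ and $m$ exceeds an absolute constant,
  which we do not compute, and it fails for every $m$ when $n\leq2$.
  For Student $t$ errors of finite variance, no number of replicates
  is large enough to give the guarantee.
\end{abstract}

\section{Introduction}

\subsection{Motivation for studying replication in equivalence testing}

A gene is equivalently expressed under two conditions when its true
mean log ratio $\theta$ lies within a given margin
$(-\varepsilon,\varepsilon)$. Tuke {\it et al.}\ (2012) asked how the
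evidence for this should be measured. They found that the equivalence
$P$-value can improve as the standard error grows, and recommended
instead the $q$-value of Storey (2003), in its form as a posterior
probability. Their main theorem states that if
$T|\theta\sim N(\theta,\sigma^2)$ and $0<\ell<\varepsilon$, then
$P(|\theta|\geq\varepsilon\mid|T|<\ell)$ increases with $\sigma^2$,
for every prior giving positive probability to both hypotheses.
\medskip

In an experiment, the variance is reduced by averaging replicates. For
normal errors this only rescales the distribution, but in general it
also changes the shape. The distinction matters in the following
situations.
\medskip

\noindent \emph{Illustration 1: Enlarging a small experiment}. The stem
cell comparison analysed by Tuke {\it et al.}\ (2012) has two
microarrays. Before paying for more, an investigator would like to know
that the same cutoff will not then give a higher false discovery rate.
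\medskip

\noindent \emph{Illustration 2: Ranking genes with unequal
  replication}. When poor spots are discarded, some genes retain more
replicates than others. Of two genes with the same observed mean and
the same error distribution, the better replicated one should not be
ranked lower.
\medskip

\noindent \emph{Illustration 3: Non-normal log ratios}. Microarray
intensities have been modelled by gamma distributions (Newton {\it et
  al.}, 2001), and log ratios by Laplace distributions, possibly
skewed (Purdom and Holmes, 2005). With only a few arrays, the central
limit theorem does not justify treating the mean as normal.
\bigskip

Our main result settles the question for symmetric P\'olya frequency
errors, that is, for symmetric totally positive location families.
Within this class, $m>n$ replicates are guaranteed to give a $q$-value
no larger than $n$ replicates do, for all priors and all
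$\ell\leq\varepsilon$, \emph{exactly when the harmonic mean of $n$ and
  $m$ is at least three}. Thus every replicate after the third is safe,
two replicates must be raised to six, and no number of replicates is
guaranteed to improve on one.

The closest earlier result is the peakedness theorem of Proschan
(1965). It implies that the absolute value of the mean of $n$ symmetric
log-concave errors decreases stochastically in $n$. That theorem has no
threshold, and it is too weak to order $q$-values. We need the
likelihood ratio order of absolute errors, which Vaeth (2025) calls the
precision order and uses to compare posterior means. Likelihood ratio
comparisons are known for sums of uniform or gamma variables with
unequal scales (Korwar, 2002), but we know of none across sample sizes
for the classes studied here. In other work, Koobs and Koning (2026)
use total positivity to obtain optimal $e$-values for equivalence, and
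Hart and Rinott (2022) show that expected posterior probabilities need
not be monotonic in the sample size.
\medskip

In Section 2, we relate $q$-values to the score of the sample mean and
give examples in which replication weakens the evidence. For errors
with power tails, the reversal can be nearly complete. In Section 3, we
state the sharp threshold and the inequality behind it, followed by a
weaker guarantee for all symmetric log-concave errors. Section 4 gives
the consequences for an experiment with two arrays, and Section 5
concludes. The proofs are in three appendices.

\section{Equivalence $q$-values for the mean of $n$ replicates}

\subsection{The $q$-value and the score of the mean}

Let $\theta$ have prior distribution $G$, and let $T_n$ be the mean of
the observations $\theta+\eta_1,\ldots,\theta+\eta_n$. The errors
$\eta_i$ are independent of each other and of $\theta$, with a common
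unimodal density $f$ which is symmetric about zero. For
$0<\ell\leq\varepsilon$, put
\[
 q_n=P(|\theta|\geq\varepsilon\mid|T_n|<\ell).
\]
This is the positive false discovery rate of the significance region
$(-\ell,\ell)$ when genes are sampled independently from the model
(Storey, 2003). Following Tuke {\it et al.}\ (2012), we call it the
$q$-value. If $f_n$ is the density of the mean of $n$ errors, then
\[
 q_n=\frac{\int_{|\theta|\geq\varepsilon}u_n(\theta)\,dG(\theta)}
          {\int u_n(\theta)\,dG(\theta)},
 \qquad
 u_n(\theta)=\int_{\theta-\ell}^{\theta+\ell}f_n(y)\,dy.
\]
The supports of the $f_n$ have the same interior $(-R,R)$, with
$R\leq\infty$. We consider only priors for which the denominator is
positive, a condition which does not depend on $n$.

The next lemma, proved in Appendix 1, removes the prior from the
problem.
\medskip

\noindent {\bf Lemma 1}: (i) If $f_m/f_n$ is non-increasing on $(0,R)$,
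then $q_m\leq q_n$ for every prior and all $0<\ell\leq\varepsilon$.

\noindent (ii) If $f_m/f_n$ is strictly increasing on $(0,x_0)$ and
$0<\ell\leq\varepsilon\leq x_0/3$, then $q_m>q_n$ for the prior with
equal masses at $0$ and $2\varepsilon$.
\medskip

We shall check these conditions through the score
\[
 s_n(x)=-f_n'(x)/f_n(x),\qquad 0<x<R,
\]
since the derivative of $\log(f_m/f_n)$ is $s_n-s_m$.

\subsection{P\'olya frequency errors}

A density $f$ is a \emph{P\'olya frequency} (PF) density if every
determinant $\det[f(x_i-\theta_j)]$, with increasing $x_i$ and
increasing $\theta_j$, is non-negative. Such densities are log-concave.
By the theorem of Schoenberg (1951), a symmetric density is PF if and
only if its moment generating function has, near zero, the form
\begin{equation}
 M(z)=e^{\gamma z^2}\prod_j(1-z^2/b_j^2)^{-1},\label{eq:PF}
\end{equation}
where $\gamma\geq0$, $b_j>0$ and $0<\gamma+\sum_jb_j^{-2}<\infty$. The
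product may be empty, finite or infinite. Examples are the normal,
Laplace, logistic and hyperbolic secant densities, and their
convolutions.

Each of these densities has a normal or Laplace convolution factor. It
is therefore positive everywhere, and $0<M(it)\leq(1+ct^2)^{-1}$ for
some $c>0$. By Fourier inversion, $f_n$ has two continuous derivatives
when $n\geq2$.

\subsection{Inconsistency of $q$-values under replication}
\label{sec:inc}

Consider the Laplace density $f(x)=e^{-|x|}/2$, for which
$M(z)=(1-z^2)^{-1}$. Direct convolution gives
\[
 s_1(x)=1,\qquad s_2(x)=\frac{4x}{1+2x},\qquad
 s_3(x)=\frac{3x(1+3x)}{1+3x+3x^2}.
\]
Hence $s_1>s_2>s_3$ for $0<x<(\sqrt{33}-3)/12\approx0.229$. When
$\varepsilon\leq0.07$, the prior of Lemma 1(ii) has $q_1<q_2<q_3$, so
both the second and the third replicate weaken the evidence.

For any $n\geq2$, Fourier inversion and the beta integral give
\begin{equation}
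 \lim_{x\downarrow0}\frac{s_n(x)}{x}
 =n^2\,\frac{\int t^2(1+t^2)^{-n}dt}{\int(1+t^2)^{-n}dt}
 =\frac{n^2}{2n-3}=:c_n.\label{eq:cn}
\end{equation}
The first values are shown in Table~\ref{tab:c}, and in general
\begin{equation}
 c_m-c_n=\frac{(m-n)(2mn-3m-3n)}{(2m-3)(2n-3)}.\label{eq:diff}
\end{equation}
Thus $s_m<s_n$ near zero when $n=1<m$, and when $n=2$ and $m=3,4,5$.
These are precisely the pairs $n<m$ with $1/n+1/m>2/3$. By Lemma 1(ii),
each of them admits $q_m>q_n$.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{l|ccccccc}
\hline
$n$ & 2 & 3 & 4 & 5 & 6 & 7 & 8\\
\hline
$c_n$ & 4 & 3 & 3.2 & 3.57 & 4 & 4.45 & 4.92\\
\hline
\end{tabular}
\caption{Slope at zero of the score of the mean of $n$ Laplace errors.}
\label{tab:c}
\end{center}
\end{table}

The uniform density on $(-1,1)$ is log-concave but not PF, and it
behaves worse at $n=2$. Here $f_2(x)=1-|x|$, so $s_2\geq1$. For
$m\geq3$, $f_m$ is even and continuously differentiable, so
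$s_m(x)\to0$ as $x\downarrow0$. Therefore $q_m>q_2$ is possible for
every $m>2$.
\medskip

These examples use narrow margins. With heavier tails, the failure
occurs at any margin and at arbitrarily large sample sizes, as we show
in Appendix 1.
\medskip

\noindent {\bf Theorem 1}: Suppose that the symmetric errors satisfy
$P(\eta_1>y)\sim Cy^{-\nu}$ as $y\to\infty$, with $C>0$ and $\nu>2$.
Fix $0<\ell<\varepsilon$ and $\delta>0$. For every sufficiently large
$n$ there is a two-point prior for which
\[
 q_n<\delta\qquad\text{and}\qquad\lim_{m\to\infty}q_m>1-\delta.
\]

This covers the $t$-distribution with any finite number $\nu>2$ of
degrees of freedom, however close it is to the normal.

\section{Monotonicity of $q$-values in the number of replicates}

Our main theorem states that every pair of sample sizes which is safe
for Laplace errors is safe for all symmetric PF errors.
\medskip

\noindent {\bf Theorem 2}: For integers $1\leq n<m$, the following are
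equivalent.
\begin{enumerate}
\item[(a)] $q_m\leq q_n$ for every symmetric PF error density, every
  prior and all $0<\ell\leq\varepsilon$.
\item[(b)] $f_m/f_n$ is non-increasing on $(0,\infty)$ for every
  symmetric PF error density.
\item[(c)] $1/n+1/m\leq2/3$.
\end{enumerate}
In particular, $q_3\geq q_4\geq q_5\geq\cdots$ for all such errors,
priors and margins.
\medskip

The theorem follows from an inequality which holds at every $x$.
\medskip

\noindent {\bf Theorem 3}: For every symmetric PF error density, all
integers $2\leq n<m$ and all $x>0$,
\[
 \frac{2m-3}{m^2}\,s_m(x)\geq\frac{2n-3}{n^2}\,s_n(x).
\]

By \eqref{eq:cn}, the resulting lower bound $c_m/c_n$ for $s_m/s_n$
cannot be increased for any pair $(n,m)$. Theorems 2 and 3 are proved
in Appendix 2, after three lemmas. The idea is to write $s_n(x)/n$ as
an average along a path of steepest descent. The path does not depend
on $n$, so we can differentiate in $n$. Two geometric properties of the
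path then bound the derivative by its value for Laplace errors at the
origin.

\subsection{Extension to log-concave errors}

Three is also the critical number for the larger class in Proschan's
theorem, in the following sense.
\medskip

\noindent {\bf Theorem 4}: There is an absolute constant $N$ such that,
if $3\leq n<m$ and $m\geq N$, then $f_m/f_n$ is non-increasing on
$(0,R)$ for every symmetric log-concave error density. Consequently
$q_m\leq q_n$ for every prior and all $0<\ell\leq\varepsilon$. If $n=1$
or $n=2$, then for every $m>n$ both conclusions fail for some symmetric
log-concave density.
\medskip

The proof is in Appendix 3. The constant does not depend on the error
density, the prior or the margin, and no smoothness is assumed.

\section{Replicate arrays for a two-colour comparison}

\subsection{The error model for each gene}

Suppose that the two intensities at a spot are independent gamma
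variables with the same shape $k$, and with scales in the ratio
$e^\theta$. The log ratio is $\theta+\eta$, where $\eta$ has moment
generating function
\[
 \frac{\Gamma(k+z)\Gamma(k-z)}{\Gamma(k)^2}
 =\prod_{j\geq0}\left(1-\frac{z^2}{(k+j)^2}\right)^{-1}.
\]
This has the form \eqref{eq:PF}, and it keeps that form if an
independent normal error is added. Theorem 2 therefore applies to each
gene, with no need to estimate its shape parameter or the prior. As
$k\to0$, $k\eta$ converges in distribution to a Laplace variable, and
the strict reversals of Section~\ref{sec:inc} persist for small $k$.
The threshold is thus sharp even within the gamma model.

\subsection{Application to a design with two arrays}

Table~\ref{tab:m} collects the results. For a design with two arrays,
such as the stem cell comparison, six arrays are necessary and
sufficient for a guarantee under symmetric PF errors. Under
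log-concavity alone, no number suffices. A design which starts from
three arrays can be safely enlarged in either class.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{l|ccc}
\hline
Symmetric errors & $n=1$ & $n=2$ & $n\geq3$\\
\hline
Normal (Tuke {\it et al.}, 2012) & all & all & all\\
P\'olya frequency & none & exactly $m\geq6$ & all\\
Log-concave & none & none & at least all $m\geq N$\\
\hline
\end{tabular}
\caption{Values $m>n$ for which $q_m\leq q_n$ for all errors in the
  class, all priors and all $0<\ell\leq\varepsilon$.}
\label{tab:m}
\end{center}
\end{table}

These are worst-case statements, and we do not claim that a reversal
occurs in the stem cell data. Like the theorem for normal errors, they
concern conditioning on the significance region, and not on the exact
value of $T_n$.

\section{Conclusion}

We have found the exact range of sample sizes in which replication
cannot raise the equivalence $q$-value of the mean under symmetric
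P\'olya frequency errors, whatever the prior. The Laplace distribution
determines this range. The uniform distribution shows that the range is
smaller for log-concave errors, and the $t$-distribution shows that
unimodality and finite variance give no threshold at all.

For log-concave errors our answer is incomplete. We have not computed
$N$, so the finitely many pairs $3\leq n<m<N$ remain undecided. We do
not know whether $N=4$ is valid.

\section{Bibliography}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Barndorff-Nielsen, O. (1978). {\it Information and Exponential
  Families in Statistical Theory}. Wiley.
\item Daniels, H.E. (1954). Saddlepoint approximations in statistics.
  {\it Ann. Math. Statist.} {\bf 25}, 631--650.
\item Donoghue, W.F. (1974). {\it Monotone Matrix Functions and
  Analytic Continuation}. Springer.
\item Eremenko, A. and Yuditskii, P. (2012). Comb functions.
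  {\it Contemp. Math.} {\bf 578}, 99--118.
\item Hart, S. and Rinott, Y. (2022). Posterior probabilities:
  nonmonotonicity, asymptotic rates, log-concavity, and Tur\'an's
  inequality. arXiv:2209.11728.
\item Jensen, J.L. (1991). Uniform saddlepoint approximations and
  log-concave densities. {\it J. R. Statist. Soc. B} {\bf 53},
  157--172.
\item Karlin, S. (1968). {\it Total Positivity}. Stanford University
  Press.
\item Karlin, S. and Novikoff, A. (1963). Generalized convex
  inequalities. {\it Pacific J. Math.} {\bf 13}, 1251--1279.
\item Koobs, S. and Koning, N.W. (2026). Equivalence testing with
  data-dependent and post-hoc equivalence margins. arXiv:2603.16213.
\item Korwar, R.M. (2002). On stochastic orders for sums of independent
  random variables. {\it J. Multivariate Anal.} {\bf 80}, 344--357.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave
  functions and sampling algorithms. {\it Random Structures Algorithms}
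  {\bf 30}, 307--358.
\item Nagaev, S.V. (1979). Large deviations of sums of independent
  random variables. {\it Ann. Probab.} {\bf 7}, 745--789.
\item Newton, M.A., Kendziorski, C.M., Richmond, C.S., Blattner, F.R.
  and Tsui, K.W. (2001). On differential variability of expression
  ratios. {\it J. Comput. Biol.} {\bf 8}, 37--52.
\item Proschan, F. (1965). Peakedness of distributions of convex
  combinations. {\it Ann. Math. Statist.} {\bf 36}, 1703--1706.
\item Purdom, E. and Holmes, S.P. (2005). Error distribution for gene
  expression data. {\it Stat. Appl. Genet. Mol. Biol.} {\bf 4},
  Article 16.
\item Schoenberg, I.J. (1951). On P\'olya frequency functions I.
  {\it J. Analyse Math.} {\bf 1}, 331--374.
\item Storey, J.D. (2003). The positive false discovery rate: a
  Bayesian interpretation and the $q$-value. {\it Ann. Statist.}
  {\bf 31}, 2013--2035.
\item Tuke, J., Glonek, G.F.V. and Solomon, P.J. (2012). $P$-values,
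  $q$-values and posterior probabilities for equivalence in genomics
  studies. arXiv:1202.0048.
\item Vaeth, M. (2025). Imprecision attenuates updating.
  arXiv:2504.02238.
\end{list}

\section*{Appendix 1: Comparison and reversal of $q$-values}

\begin{proof}[Proof of Lemma 1]
(i) The function $u_n$ is even, and
\[
 u_n(\theta)=\int_0^Rk_\theta(y)f_n(y)\,dy,\qquad
 k_\theta(y)=1\{|y-\theta|<\ell\}+1\{|y+\theta|<\ell\}.
\]
Let $0\leq\theta<\varepsilon\leq\theta'$. Since $\theta'\geq\ell$, the
function $k_{\theta'}$ on $(0,\infty)$ is the indicator of
$(\theta'-\ell,\theta'+\ell)$. The function $k_\theta$ is
non-increasing on this interval and vanishes to its right. Hence
\[
 D(y,y')=k_\theta(y)k_{\theta'}(y')-k_\theta(y')k_{\theta'}(y)\geq0,
 \qquad 0<y<y'.
\]
The basic composition formula (Karlin, 1968) gives
\begin{multline*}
 u_m(\theta)u_n(\theta')-u_n(\theta)u_m(\theta')\\
 =\iint_{0<y<y'<R}D(y,y')\{f_m(y)f_n(y')-f_n(y)f_m(y')\}\,dy\,dy'\geq0.
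\end{multline*}
Integrating over $|\theta|<\varepsilon\leq|\theta'|$ with respect to
$G\times G$ gives $q_m\leq q_n$.

(ii) The ratio $u_m(0)/u_n(0)$ is a weighted average of $f_m/f_n$ over
$(0,\ell)$. The ratio $u_m(2\varepsilon)/u_n(2\varepsilon)$ is a
weighted average over
$(2\varepsilon-\ell,2\varepsilon+\ell)\subset(\ell,x_0)$, and so is
strictly larger. The posterior odds of $2\varepsilon$ against $0$ are
therefore larger for $m$ than for $n$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Under the stated tail condition,
$P(\eta_1+\cdots+\eta_m>my)\sim mP(\eta_1>my)$ for each fixed $y>0$
(Nagaev, 1979). Thus, for fixed $\theta>\ell$,
\[
 u_m(\theta)\sim Cm^{1-\nu}h(\theta),\qquad
 h(\theta)=(\theta-\ell)^{-\nu}-(\theta+\ell)^{-\nu}.
\]
Take $n$ so large that $\theta_n=\ell+n^{-1/2}<\varepsilon$. Put the
prior on $\{\theta_n,\varepsilon\}$, with odds $n^{(3\nu-2)/4}$ in
favour of $\varepsilon$. By the central limit theorem, $u_n(\theta_n)$
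has a positive limit, so
\[
 \frac{q_n}{1-q_n}
 =n^{(3\nu-2)/4}\frac{u_n(\varepsilon)}{u_n(\theta_n)}
 =O(n^{-(\nu-2)/4}).
\]
With this prior held fixed, $h(\theta_n)\leq n^{\nu/2}$ gives
\[
 \lim_{m\to\infty}\frac{q_m}{1-q_m}
 =n^{(3\nu-2)/4}\frac{h(\varepsilon)}{h(\theta_n)}
 \geq h(\varepsilon)\,n^{(\nu-2)/4}.
\]
Both assertions follow because $\nu>2$.
\end{proof}

\section*{Appendix 2: Monotonicity for P\'olya frequency errors}

Until the last step of the proof of Theorem 3, we assume that
\[
 M(z)=\prod_{j=1}^J(1-z^2/b_j^2)^{-1},\qquad 0<b_1\leq\cdots\leq b_J.
\]
Fix $x>0$, let $\HH$ be the open upper half-plane, and define, with
principal logarithms,
\[
 W(z)=xz+\sum_{j=1}^J\{\log(1-z/b_j)+\log(1+z/b_j)\}.
\]
Then
\begin{equation}
 W'(z)=x+\sum_{j=1}^J\left(\frac1{z-b_j}+\frac1{z+b_j}\right),
 \qquad \im W'<0\text{ on }\HH.\label{eq:W}
\end{equation}
On $(-b_1,b_1)$ we have $W''<0$, and $W\to-\infty$ at both ends. Let
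$w_0=W(\lambda)$ be the maximum there. Since $W'(0)=x$, we have
$\lambda>0$.

The use of steepest descent for the density of a mean goes back to
Daniels (1954). Lemma 2 is an instance of the classical mapping onto a
comb domain; see Eremenko and Yuditskii (2012). We include its proof.
\medskip

\noindent {\bf Lemma 2}: There is an analytic function $Z:\HH\to\HH$
with
\begin{equation}
 W(Z(\xi))=w_0+\log(1-\xi^2).\label{eq:Z}
\end{equation}
It continues analytically across $(-1,1)$, maps that interval
increasingly onto $(-b_1,b_1)$, and has $Z(0)=\lambda$.

\begin{proof}
A difference quotient of $W$ in $\HH$ is an average of $W'$ along a
segment. By \eqref{eq:W} it is non-zero, so $W$ is injective on $\HH$.
As $\xi$ ranges over $\HH$, the right side of \eqref{eq:Z} ranges over
the connected open set
\[
 \Omega=\{\omega:|\im\omega|<\pi\}\setminus(-\infty,w_0].
\]
The open set $W(\HH)$ meets $\Omega$, since $\im W(iy)=xy$. Now
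$|W(z)|\to\infty$ as $z\to\infty$ or $z\to\pm b_j$. At any other real
point, the boundary value of $W$ either lies in $(-\infty,w_0]$ or has
imaginary part a non-zero multiple of $\pi$. Hence $W(\HH)\cap\Omega$
is also closed in $\Omega$, and so $\Omega\subset W(\HH)$. This defines
$Z$.

On $(-b_1,b_1)$, the function
$\operatorname{sign}(z-\lambda)\{1-e^{W(z)-w_0}\}^{1/2}$ is real
analytic with positive derivative, because $W''(\lambda)<0$. Its range
is $(-1,1)$. Its inverse extends analytically to a neighbourhood of
$(-1,1)$, satisfies \eqref{eq:Z}, and takes nearby points of $\HH$ into
$\HH$. By injectivity it agrees with $Z$ at those points.
\end{proof}

For $w>0$, put $\zeta=\sqrt{e^w-1}$ and define the path
\[
 z(w)=\alpha(w)+i\beta(w)=Z(i\zeta).
\]
Then $W(z(w))=w_0+w$, $z'(w)=1/W'(z(w))$ and $z(0+)=\lambda$. Also
$|z(w)|\to\infty$ as $w\to\infty$, since $\re W$ is bounded above on
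bounded sets. The next lemma is the main step.
\medskip

\noindent {\bf Lemma 3}: (i) The function $\beta$ is bounded, and
$\alpha(w)e^{-w}$ is positive and non-increasing.

\noindent (ii) The ratio $\beta/\zeta$ is non-increasing, and $\beta^2$
is a concave function of $e^w$.

\begin{proof}
(i) In the triangle with vertices $b_j$, $-b_j$ and $z=z(w)$, let
$\phi_j$ and $\psi_j$ be the angles at $b_j$ and $-b_j$. Put
\[
 \delta_j=\phi_j-\psi_j,\qquad k_j=\cos(\phi_j+\psi_j),\qquad
 \rho=\alpha/\beta.
\]
The equation $\im W(z)=0$ reads $x\beta=\sum_j\delta_j$. Every
$\delta_j$ has the sign of $\alpha$, so $\alpha>0$, $0<\delta_j<\pi$
and $\beta<J\pi/x$. Moreover $-1<k_j<\cos\delta_j$, and
\begin{equation}
 \rho=\frac{\cot\psi_j-\cot\phi_j}{2}
     =\frac{\sin\delta_j}{\cos\delta_j-k_j}.\label{eq:rho}
\end{equation}
We have $\beta/(z-b_j)=-e^{i\phi_j}\sin\phi_j$ and
$\beta/(z+b_j)=e^{-i\psi_j}\sin\psi_j$. Substituting these and the
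expression for $x\beta$ into \eqref{eq:W} gives $\beta W'(z)=A-iB$,
where $A=\sum_jA_j$, $B=\sum_jB_j$ and
\[
 A_j=\delta_j-k_j\sin\delta_j>0,\qquad B_j=1-k_j\cos\delta_j>0.
\]
Thus $\alpha'=\beta A/(A^2+B^2)$, and the required inequality
$\alpha'\leq\alpha$ is
\[
 A\leq\rho(A^2+B^2).
\]
As all terms are positive, it suffices to show that
$A_j\leq\rho(A_j^2+B_j^2)$ for each $j$. By \eqref{eq:rho}, and
dropping the subscript, this is $Q(k)\geq0$, where
\[
 Q(k)=\sin\delta\,\{(\delta-k\sin\delta)^2+(1-k\cos\delta)^2\}
      -(\cos\delta-k)(\delta-k\sin\delta).
\]
The terms in $k^2$ cancel, so we need only check the endpoints
$k=\cos\delta$ and $k=-1$. Clearly $Q(\cos\delta)\geq0$, while
\begin{align*}
 Q(-1)&=\sin\delta\,(\delta^2+2\delta\sin\delta)
        -(1+\cos\delta)(\delta-\sin\delta)\\
      &\geq(1+\cos\delta)\{\delta^2\tan(\delta/2)-\delta^3/6\}>0.
\end{align*}

(ii) By \eqref{eq:W}, $F(\xi)=1/W'(Z(\xi))$ maps $\HH$ into $\HH$. Any
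such analytic function has a Nevanlinna representation (Donoghue, 1974,
Chapter II)
\[
 F(\xi)=d_0+d_1\xi
   +\int\left(\frac1{t-\xi}-\frac{t}{1+t^2}\right)\mu(dt),
\]
with $d_0$ real, $d_1\geq0$, and $\mu$ a positive measure which
integrates $(1+t^2)^{-1}$. The measure vanishes on any open interval
across which $F$ continues analytically with real values, and the
formula remains valid there.

By Lemma 2, $F$ is analytic and positive on $(-1,0)$, and analytic and
negative on $(0,1)$. So $\mu$ has no mass on $0<|t|<1$. Writing
$\mu_0=\mu(\{0\})$, we have for $0<\xi<1$
\[
 0>\frac{F(\xi)-F(-\xi)}2
  =d_1\xi-\frac{\mu_0}{\xi}+\int_{|t|\geq1}\frac{\xi}{t^2-\xi^2}\,\mu(dt).
\]
Letting $\xi\uparrow1$, monotone convergence shows that $\mu$ has no
mass at $\pm1$ and that
\[
 d_2=\mu_0-d_1-\int_{|t|>1}\frac{\mu(dt)}{t^2-1}\geq0.
\]
Now $\beta'(w)=\im F(i\zeta)$ and $dw/d\zeta=2\zeta/(1+\zeta^2)$, so
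\begin{align*}
 \frac12\frac{d\beta}{d\zeta}
 &=\frac1{1+\zeta^2}\left\{\mu_0+d_1\zeta^2
   +\int_{|t|>1}\frac{\zeta^2}{t^2+\zeta^2}\,\mu(dt)\right\}\\
 &=d_1+\frac{d_2}{1+\zeta^2}
   +\int_{|t|>1}\frac{t^2}{(t^2-1)(t^2+\zeta^2)}\,\mu(dt).
\end{align*}
This is positive and non-increasing in $\zeta$. Since $\beta$ vanishes
at $\zeta=0$, the same is true of $\beta/\zeta$. Therefore
$d(\beta^2)/d(e^w)=(\beta/\zeta)\,d\beta/d\zeta$ is non-increasing.
\end{proof}

For $r>1/2$, let $\pi_r$ be the probability density on $(0,\infty)$
proportional to $\beta(w)e^{-rw}$, and let $\bar w(r)$ be its mean. We
shall use twice the fact that reweighting a density by a positive
non-increasing function cannot increase its mean.
\medskip

\noindent {\bf Lemma 4}: For $r>3/2$,
\[
 \bar w(r-1)-\bar w(r)\leq\frac{2}{2r-3}-\frac1r.
\]

\begin{proof}
For $r>1/2$, let $\pi_r^0$ be the density on $(0,\infty)$ proportional
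to $\sqrt{e^w-1}\,e^{-rw}$, with mean $\bar w^0(r)$. Write $v(r)$ and
$v^0(r)$ for the variances of $\pi_r$ and $\pi_r^0$. We first show that
$v\leq v^0$, by the sign change argument of Karlin and Novikoff (1963).

Since $\beta/\zeta$ is non-increasing, $d=\bar w^0(r)-\bar w(r)\geq0$.
Extend both densities by zero and put
$\Delta(w)=\pi_r^0(w+d)-\pi_r(w)$, so that
$\int\Delta=\int w\Delta=0$. For some constant $C>0$, we have
$\Delta(w)<0$ if and only if
\[
 w>0\qquad\text{and}\qquad\beta(w)^2-C(e^de^w-1)>0.
\]
The last expression is concave in $e^w$ and tends to $-\infty$, so this
set is empty or a bounded interval $(w_1,w_2)$. If it is empty, then
$\Delta=0$ almost everywhere. Otherwise
\[
 v^0(r)-v(r)=\int(w-w_1)(w-w_2)\Delta(w)\,dw\geq0.
\]

The derivatives of $\bar w$ and $\bar w^0$ are $-v$ and $-v^0$. Hence
$\bar w(r-1)-\bar w(r)\leq\bar w^0(r-1)-\bar w^0(r)$ for $r>3/2$. The
normalising constant of $\pi_r^0$ is
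$L(r)=\Gamma(3/2)\Gamma(r-1/2)/\Gamma(r+1)$, and so
\[
 \bar w^0(r-1)-\bar w^0(r)=\frac{d}{dr}\log\frac{L(r)}{L(r-1)}
 =\frac{d}{dr}\log\frac{r-3/2}{r}=\frac2{2r-3}-\frac1r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 3]
For integers $n\geq2$, Fourier inversion gives
\[
 f_n(x)=\frac{n}{2\pi i}\int_{-i\infty}^{i\infty}e^{-nxz}M(z)^n\,dz,
 \qquad
 -f_n'(x)=\frac{n^2}{2\pi i}\int_{-i\infty}^{i\infty}ze^{-nxz}M(z)^n\,dz.
\]
Move the contour to the path $z(w)$ together with its complex
conjugate. This contour lies in the right half-plane and meets the real
axis only at $\lambda<b_1$, so no pole is crossed. Both integrands are
$O(|z|^{-3})$ as $|z|\to\infty$ in the right half-plane, so the
connecting arcs contribute nothing in the limit.

On the path, $e^{-nxz}M(z)^n=e^{-n(w_0+w)}$. Since $\im z=\beta$ and
$\im(z^2/2)=\alpha\beta$, integration by parts gives
\[
 f_n(x)=\frac{n^2e^{-nw_0}}{\pi}\int_0^\infty\beta e^{-nw}dw,\qquad
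 -f_n'(x)=\frac{n^3e^{-nw_0}}{\pi}\int_0^\infty\alpha\beta e^{-nw}dw.
\]
The boundary terms vanish because $\beta(0+)=0$, $\beta$ is bounded and
$\alpha\leq\lambda e^w$. Thus $s_n(x)=S(n)$, where for real $r>3/2$ we
define
\[
 S(r)=r\,\frac{\int_0^\infty\alpha\beta e^{-rw}dw}
              {\int_0^\infty\beta e^{-rw}dw}>0.
\]
The same bounds justify differentiating under the integrals, which
gives
\[
 \frac{d}{dr}\log S(r)=\frac1r+\bar w(r)-\tilde w(r).
\]
Here $\tilde w(r)$ is the mean of the density proportional to
$\alpha\beta e^{-rw}$. That density is $\pi_{r-1}$ reweighted by
$\alpha e^{-w}$, so Lemma 3(i) gives $\tilde w(r)\leq\bar w(r-1)$. By
Lemma 4,
\[
 \frac{d}{dr}\log S(r)\geq\frac2r-\frac2{2r-3}
 =\frac{d}{dr}\log\frac{r^2}{2r-3}.
\]
Integrating from $n$ to $m$ proves the theorem for finite products.

For a general $M$ of the form \eqref{eq:PF}, apply this result to
\[
 M_J(z)=(1-\gamma z^2/J)^{-J}\prod_{j\leq J}(1-z^2/b_j^2)^{-1}.
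\]
We have $M_J(it)\to M(it)$ and $0<M_J(it)\leq(1+ct^2)^{-1}$, with $c>0$
independent of $J$. By dominated convergence, the corresponding values
of $f_n(x)$ and $f_n'(x)$ converge for each $n\geq2$. The limit
$f_n(x)$ is positive, so the scores converge and the inequality is
preserved.
\end{proof}

\begin{proof}[Proof of Theorem 2]
If (c) holds, then $n\geq2$, and $c_m\geq c_n$ by \eqref{eq:diff}.
Since $s_n\geq0$, Theorem 3 gives $s_m\geq s_n$, which is (b). Lemma
1(i) shows that (b) implies (a). If (c) fails, then (a) fails for
Laplace errors, by Section~\ref{sec:inc}.
\end{proof}

\section*{Appendix 3: Monotonicity for log-concave errors}

Uniform saddlepoint approximations for log-concave densities were
studied by Jensen (1991). We need a version for the score, with an
error which vanishes at the origin. In this appendix, $c$ and $C$
denote positive absolute constants whose values may change.

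If $Y$ has a log-concave density $g$ with mean zero and variance one,
then
\begin{equation}
 \sup g\leq1,\qquad g(0)\geq1/8,\qquad P(|Y|>y)\leq e^{1-y}
 \label{eq:LV}
\end{equation}
(Lov\'asz and Vempala, 2007, Section 5). Its characteristic function
$\chi$ therefore satisfies, uniformly in $g$,
\begin{equation}
 \chi(t)=1-t^2/2+O(|t|^3),\qquad|\chi(t)|^2\leq(1+ct^2)^{-1}.
 \label{eq:chi}
\end{equation}
For small $t$, the second bound follows from the first. For $|t|\geq3$,
it follows from $|\chi(t)|\leq2/|t|$, since $g$ has total variation at
most $2$. In between, $1-|\chi(t)|=\min_bE\{1-\cos(tY-b)\}$ is bounded
away from zero, because $g\leq1$ and $P(|Y|\leq2)\geq3/4$.

Scale the symmetric log-concave density $f$ to have variance one, and
let $K=\log M$. The set on which $K$ is finite is open. Indeed, if
$\lambda_*=\lim_{y\to\infty}-y^{-1}\log f(y)$ is finite, then
$f(y)\geq f(0)e^{-\lambda_*y}$ for $y>0$, so $K(\lambda_*)=\infty$.
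Hence each $x\in(0,R)$ equals $K'(\lambda)$ for a unique $\lambda>0$
(Barndorff-Nielsen, 1978, Theorem 9.2).

Let $X$ have the tilted density $h(y)=e^{\lambda y-K(\lambda)}f(y)$,
and put
\[
 \tau=\sqrt{K''(\lambda)},\qquad Y=(X-x)/\tau,\qquad
 \kappa=EY^3,\qquad a=\lambda\tau.
\]
Then \eqref{eq:LV} and \eqref{eq:chi} apply to $Y$. Let $g_n$ be the
density of the sum of $n$ independent copies of $Y$. It is log-concave,
and by \eqref{eq:chi} it is continuously differentiable for $n\geq3$.
As a function of $y$, $f_n(x+\tau y/n)$ is proportional to
$e^{-ay}g_n(y)$. Therefore
\begin{equation}
 s_n(x)=\lambda\,(n+r_n/a),\qquad r_n=-ng_n'(0)/g_n(0).\label{eq:tilt}
\end{equation}
By the tail bound in \eqref{eq:LV}, there is an absolute
$\lambda_0\in(0,1/2]$ such that $1/2\leq\tau\leq2$, $x\leq4\lambda$ and
$0\leq K(\lambda)\leq2\lambda^2$ whenever $\lambda\leq\lambda_0$.
\medskip

\noindent {\bf Lemma 5}: We have $a\geq c\min(\lambda,1)$ and
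$|\kappa|\leq Ca$. Moreover $(r_n-\kappa/2)/a\to0$ as $n\to\infty$,
uniformly in $f$ and $x$.

\begin{proof}
By \eqref{eq:LV}, $h(x)\geq1/(8\tau)$. If $\lambda x\leq1$, then
$h(x)\leq e$, so $a\geq\lambda/(8e)$. If $\lambda x>1$, integrating
$h(y)\geq h(x)e^{-\lambda(x-y)}$ over $(0,x)$ gives
$a\geq(1-e^{-1})/8$. This proves the first assertion.

Next, $|EH(Y)|\leq Ca$ for every odd function $H$ with
$|H'(y)|\leq1+y^4$. For $\lambda\geq\lambda_0$, this follows from
$a\geq c$ and the boundedness of the moments of $Y$. For
$\lambda\leq\lambda_0$, the symmetry of $f$ gives
\[
 EH(Y)=\int\left\{e^{\lambda y-K(\lambda)}H\Big(\frac{y-x}\tau\Big)
        -H\Big(\frac y\tau\Big)\right\}f(y)\,dy.
\]
The term in braces is at most $C\lambda(1+y^6)e^{|y|/2}$ in absolute
value. By \eqref{eq:LV}, the integral is $O(\lambda)=O(a)$.

Apply this bound to $H(y)=y^3/3$, to $(\sin ty-ty)/t^3$ and to
$(\sin ty-ty+t^3y^3/6)/t^5$. Writing $I(t)=\im\chi(t)$, we obtain
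\begin{equation}
 |\kappa|\leq Ca,\qquad|I(t)|\leq Ca|t|^3,\qquad
 |I(t)+\kappa t^3/6|\leq Ca|t|^5.\label{eq:I}
\end{equation}
Now $g_n'(0)=(2\pi)^{-1}\int t\im\{\chi(t)^n\}\,dt$. Factorising
$\chi^n-\bar\chi^n$ and putting $t=u/\sqrt n$ gives
\[
 \frac{n^{3/2}g_n'(0)}a=\frac1{2\pi}\int u\,
 \frac{n^{3/2}I(u/\sqrt n)}a\,V_n(u/\sqrt n)\,du,
 \qquad V_n=\frac1n\sum_{j=0}^{n-1}\chi^j\bar\chi^{\,n-1-j}.
\]
By \eqref{eq:chi} and \eqref{eq:I}, the difference between the
integrand and $-\kappa u^4e^{-u^2/2}/(6a)$ tends to zero, uniformly in
$f$, $x$ and bounded $u$. For $n\geq7$, the integrand is bounded in
absolute value by
\[
 Cu^4(1+cu^2/n)^{-(n-1)/2}\leq Cu^4(1+cu^2/7)^{-3},
\]
which is integrable. Hence, uniformly,
\[
 \frac{n^{3/2}g_n'(0)}a=-\frac{\kappa}{2a\sqrt{2\pi}}+o(1).
\]
In the same way, \eqref{eq:chi} gives
$\sqrt n\,g_n(0)=(2\pi)^{-1/2}+o(1)$ uniformly. Since $\kappa/a$ is
bounded, taking the quotient completes the proof.
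\end{proof}

\begin{proof}[Proof of Theorem 4]
By Lemma 5, there is an absolute $n_0\geq3$ such that
$|r_n-\kappa/2|\leq a/2$ for $n\geq n_0$. By \eqref{eq:tilt},
$s_m\geq s_n$ whenever $m>n\geq n_0$, and
\begin{equation}
 s_m(x)\geq(m-C)\lambda,\qquad m\geq n_0.\label{eq:low}
\end{equation}
We claim that $s_n(x)\leq C\lambda$ for $3\leq n<n_0$.

Let $p_n$ be the $n$-fold convolution of $f$, so that
$s_n(x)=-np_n'(nx)/p_n(nx)$. The distributional derivative $Df$ is a
signed measure of total variation at most $2$. Since $n\geq3$, the
function $p_n''=Df*Df*p_{n-2}$ is bounded by $4$. By symmetry and
\eqref{eq:LV},
\[
 |p_n'(nx)|\leq4nx,\qquad p_n(nx)\geq\frac1{8\sqrt n}-2n^2x^2.
\]
Recall that $x\leq4\lambda$ for $\lambda\leq\lambda_0$. The claim
therefore holds for $\lambda\leq\lambda_1$, where $\lambda_1>0$ is a
sufficiently small absolute constant. For $\lambda\geq\lambda_1$, we
have $a\geq c$ by Lemma 5, $|g_n'(0)|\leq C$ by \eqref{eq:chi}, and
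$g_n(0)\geq1/(8\sqrt n)$ by \eqref{eq:LV}. The claim then follows from
\eqref{eq:tilt}.

Together with \eqref{eq:low}, this gives an absolute $N\geq n_0$ such
that $s_m\geq s_n$ on $(0,R)$ whenever $3\leq n<m$ and $m\geq N$. Thus
$f_m/f_n$ is non-increasing, and Lemma 1(i) gives $q_m\leq q_n$. The
Laplace and uniform examples of Section~\ref{sec:inc} prove the
assertions for $n=1$ and $n=2$, respectively.
\end{proof}

\end{document}
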